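# PatchPeer: Minimax-Optimal Rewiring of Proximity Graphs under Data Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A proximity graph must be rewired as data arrive, and data drift is a common argument for adaptive pruning. We ask how much rewiring drift actually forces. We consider $T$ independent insertions whose distributions move by at most $B$ in total variation. The graph must remain navigable under greedy search with out-degree at most $D$, and the standard pruning rule keeps at most $\kappa$ neighbors per node on any fixed data set.

For $4\le\kappa\le\sqrt T$ and $D\ge5\kappa$, we prove that the minimax number of edges written per insertion is

$$\Theta\Big(\kappa+\min\big\{(\kappa TB)^{1/3},\sqrt T\big\}+\min\big\{\sqrt{\kappa TB/D},\ T/D\big\}\Big),$$

with absolute constants. For constant $\kappa$ and constant positive drift, keeping the graph fully pruned costs $\Omega(\sqrt T)$, while the optimum without a degree limit is $\Theta(T^{1/3})$. Our algorithm, PatchPeer, attains the minimax rate. When $D\ge20\kappa\ln(1+T)$, it does so without knowing $B$. We also prove that no policy which only chooses edges of the node being inserted can adapt in this way.

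**CCS Concepts:** Theory of computation → Nearest neighbor algorithms; Online algorithms.

**Keywords:** Proximity Graphs, Navigability, Distribution Drift, Recourse

## 1 Introduction

### 1.1 Background and Motivation

Graph indexes such as NSG [10] and HNSW [15] answer nearest neighbor queries by walking greedily toward the query. Pruning keeps them sparse by removing an edge when another edge already leads in the right direction. An edge that is useless for today's data may, however, be needed for tomorrow's.

Cheng et al. [6] respond with BANCO, a batched bandit algorithm that selects pruning parameters, including the maximum out-degree, node by node. They measure drift by a variation budget on the coefficients of an assumed linear reward. This leaves open what drift does to the graph itself. We place the budget on the data distribution, require greedy search to keep working, and count the edges that must be written.

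**Key Question 1.** *How many edge writes does a given amount of drift force under a given degree limit?*

Cheng et al. also distinguish indexes that prune locally at insertion time from indexes that prune globally. A local policy can learn from the past, but it cannot connect two old nodes after drift has appeared.

**Key Question 2.** *Can a policy adapt to unknown drift, and is it enough to control the edges of the node being inserted?*

### 1.2 Key Contributions

- **Minimax rate.** We determine the rewiring cost up to absolute constants, jointly in $T$, $B$, $\kappa$ and $D$ (Corollary 1). To our knowledge, this problem has not been posed before.
- **Self-tuning algorithm.** One mode of PatchPeer takes only $D$ as input. It is optimal for all drift budgets at once if $D\ge20\kappa\ln(1+T)$ (Theorem 1).
- **Limits of local adaptation.** Local policies face a tight trade-off between their costs with and without drift. A single fixed parameter, shared by all nodes, already attains it (Theorem 3).
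- **Fixed dimension.** Drift forces polynomial rewiring already in $\mathbb R^5$. The exponents approach the minimax ones as the fixed dimension grows (Theorem 4).

**Table 1: Best worst-case writes per insertion, for constant $\kappa$ and $2\le B\le\sqrt T$.**

| Policy | No drift | Budget $B$ |
|---|---|---|
| Constant out-degree | $\Theta(1)$ | $\Theta((TB)^{1/2})$ |
| Local, optimal without drift | $\Theta(1)$ | $\Theta((TB)^{1/2})$ |
| Local, optimal at budget $B$ | $\Theta((TB)^{1/3})$ | $\Theta((TB)^{1/3})$ |
| Self-tuning PatchPeer, $D=\infty$ | $\Theta(1)$ | $\Theta((TB)^{1/3})$ |

Sections 2–4 cover prior work, definitions and the model. Section 5 gives the algorithm and Section 6 states the results. Appendix A contains the proofs.

## 2 Related Work

### 2.1 Proximity Graphs

Arya and Mount [2] introduced the pruning rule used here. It gives navigable graphs of degree $2^{O(d)}$ in $\mathbb R^d$. For $n$ arbitrary points, Diwan et al. [8] obtained average degree $O(\sqrt{n\log n})$ and a nearly matching lower bound. Conway et al. [7] improved the upper bound to $O(\sqrt n)$.

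We borrow an idea from each of the last two papers. From [7, Claim 3.4] we take the observation that a clique contains at most one local minimum for any target. Our lower bound, like that of [8], uses near neighborhoods with small overlaps.

These results concern a fixed data set. Streaming repair has been studied empirically [16, 18], and REWEAVE [14] gives regret guarantees for adapting HNSW to query workloads. Bhore et al. [5] bound edge changes for dynamic spanners in terms of doubling dimension and spread. We study edge changes needed for navigability. Every data set in our hard instances has a navigable graph of degree $\kappa$, so static lower bounds cannot account for the additional cost.

### 2.2 Learning under Drift

Slowly changing distributions and targets go back to Bartlett [3] and Helmbold and Long [12]. Besbes et al. [4] studied variation budgets for bandits, and Hanneke et al. [11] adapt to unknown drift rates. Applying the usual window argument to each node separately gives a drift term $\sqrt{\kappa TB}$. We reduce it to $(\kappa TB)^{1/3}$ by making groups of nodes share the effect of drift.

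We also use backwards analysis [17] and Turán's theorem. The latter plays a similar covering role in bandits with feedback graphs [1].

## 3 Preliminaries

### 3.1 Greedy Search and Navigability

The data space $\mathcal X$ is a Borel subset of a Euclidean space of any dimension. Write $y\prec_x v$ if $y$ is closer to $x$ than $v$ is, with ties broken lexicographically. In that case, $y$ *covers* $x$ for $v$.

In a directed graph, a node $v$ is *stuck* at $x\ne v$ if none of its out-neighbors covers $x$ for $v$. The graph is *navigable* if no node is stuck at another node. Equivalently, greedy search finds every stored point from every entry point.

### 3.2 Pruning and the Pruning Degree

The standard rule $\mathrm{Prune}(v,S)$ scans $S\setminus\{v\}$ in the order $\prec_v$. It keeps a point unless a previously kept point covers it for $v$. Let $U(v,S)$ be the set of points of $\mathcal X\setminus\{v\}$ that no kept point covers.

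A *star* at $v$ is a set $A\subseteq\mathcal X\setminus\{v\}$ such that $v\prec_x y$ for all distinct $x,y\in A$. The *pruning degree* of $\mathcal X$ is the largest size of a star. We assume that it is at most $\kappa$.

**Lemma 1 (Properties of Pruning).** *For finite $S\subseteq\mathcal X$:*

*(a) $\mathrm{Prune}(v,S)$ covers every point of $S\setminus\{v\}$.*

*(b) $\mathrm{Prune}(v,S)$ is a star, so it has at most $\kappa$ points.*

*(c) If $x\in U(v,S)$, then $x\notin S$ and $x\in\mathrm{Prune}(v,S\cup\{x\})$.*

See Appendix A.1. For a star $A$, every navigable graph on $A\cup\{v\}$ has an edge from $v$ to each point of $A$. The pruning degree is therefore exactly the smallest degree limit under which every finite subset of $\mathcal X$ has a navigable graph. In $\mathbb R^d$ it is at most $3^d$, because points of a star subtend angles of at least $60^\circ$. For structured data it can be constant in any ambient dimension.

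## 4 System Model and Problem Formulation

### 4.1 Drifting Insertions

Independent points $X_t\sim\mu_t$ arrive in rounds $t=1,\dots,T$. The stream has *budget* $B\in[0,T]$ if

$$\sum_{t<T}\delta_t\le B,\qquad \delta_t=\sup_A|\mu_{t+1}(A)-\mu_t(A)|.$$

Budget $0$ means a stationary stream, and budget $T$ allows every fixed insertion order.

Let $P_t=\{X_1,\dots,X_t\}$. A node is *born* in round $t$ if $X_t\notin P_{t-1}$. After seeing $X_t$, a possibly randomized online policy outputs a navigable graph $G_t=(P_t,E_t)$ of out-degree at most $D$. We allow $D=\infty$.

### 4.2 Problem Formulation

The number of *writes* is $W=\sum_t|E_t\setminus E_{t-1}|$, and the *cost* is $\mathbb E[W]/T$. Counting edge deletions too would change it by at most a factor of two.

Let $C^*$ be the minimax cost over spaces of pruning degree at most $\kappa$ and streams of budget $B$. Except in Theorem 4, we assume $4\le\kappa\le\sqrt T$. Define

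$$\Phi(k)=\min\Big\{\sqrt{\frac{\kappa TB}{k}},\frac Tk\Big\},\qquad k^*=\min\{(\kappa TB)^{1/3},\sqrt T\},\qquad R=\kappa+k^*+\Phi(D),$$

with $\Phi(\infty)=0$. The function $\Phi$ is nonincreasing, and $\Phi(k/c)\le c\,\Phi(k)$ for $c\ge1$. If $B>0$, then $\Phi(k^*)=k^*$.

A policy is *local* if every edge written in round $t$ is incident to a node born in that round. This describes the incremental loop discussed in [6], including its reverse edges, however the pruning parameters are chosen.

## 5 Algorithm Design

### 5.1 Core Idea

The out-neighborhood of a node is the union of three lists.

**Core.** This list is produced by the standard rule. It covers the past and most future points that resemble the past.

**Patches.** A node that is stuck at a new point adds an edge to that point. The edge also covers part of the remaining uncovered region.

**Peers.** Nodes born close together in time are linked, regardless of their positions. An unexpected point then forces only one patch per clique of peers. With $k$ peers per node, the drift term becomes $\sqrt{\kappa TB/k}$. Balancing this term against $k$ produces the cube root.

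### 5.2 Algorithm Details

Each node $v$ has a birth round $s(v)$ and a counter $c_v$, initially zero. To *link* two nodes is to add each to the other's peer list. There are three modes.

| Mode | Peer rule | Reset period $L$ | Stage II |
|---|---|---|---|
| Batched | Fixed $k$ | $\kappa$ | Batch length $w$ |
| Self-tuning | On demand | $\lfloor D/4\rfloor$ | Off |
| Local | Fixed $k$ | $\infty$ | Off |

**Algorithm 1: PatchPeer, round $t$**

*Stage I: Insertion and Repair* (skipped if $X_t\in P_{t-1}$)

1. Find the nodes of $G_{t-1}$ that are stuck at $X_t$.
2. Set the core of $X_t$ to $\mathrm{Prune}(X_t,P_t)$.
3. Under the fixed peer rule, link $X_t$ to the nodes born in the preceding $k-1$ rounds.
4. For each node $v$ found in line 1:
   - Increase $c_v$ by one and add $X_t$ to the patches of $v$.
   - Under the on-demand rule, if $c_v\le L$, link $v$ to the node born in round $s(v)-c_v$, if there is one.
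   - If $L$ is finite and divides $c_v$, *reset* the patches of $v$ to $\mathrm{Prune}(v,P_t)$.

*Stage II: Batched Re-pruning*

5. If $t$ is a multiple of $w$, or one of $1,2,4,8,\dots$ below $w$, set the core of every node $v$ to $\mathrm{Prune}(v,P_t)$.

### 5.3 Complexity Analysis

Call each execution of line 4 for one node a *repair*, and let $Z$ be the total number of repairs.

**Proposition 1 (Feasibility and Write Count).** *Let $L\ge\kappa$. Every $G_t$ is navigable. The out-degree is at most $3\kappa+2k$ in batched mode and $2\kappa+3L$ in self-tuning mode. The number of writes is at most $\kappa T+4Z$, plus $2kT$ under the fixed peer rule, plus $\kappa T(T/w+2)$ if Stage II is on.*

See Appendix A.2. Line 1 takes $O(t)$ distance evaluations and one scan of the edges. A call to Prune takes $O(\kappa t)$ distance evaluations. The algorithm thus runs in polynomial time, although our optimality claims concern only writes.

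## 6 Theoretical Analysis

### 6.1 Coverage Analysis

The next three propositions describe the three lists. They are proved in Appendices A.3–A.5.

**Proposition 2 (Coverage by a Core).** *Let $s\le\tau$, let $\emptyset\ne I\subseteq\{1,\dots,\tau\}$, and let $\nu$ be a measure with $\nu\le\mu_i$ for all $i\in I$. Then*

$$\mathbb E\,\nu(U(X_s,P_\tau))\le\kappa/|I|.$$

**Proposition 3 (Progress of a Patch).** *For every finite measure $\nu$ and every Borel set $U\subseteq\mathcal X\setminus\{v\}$,*

$$\int_U\nu\{x\in U:y\prec_x v\}\,d\nu(y)\ge\frac{\nu(U)^2}{2\kappa}.$$

Let $U_{s,t}$ be the set of points at which the node born in round $s$ is stuck in $G_{t-1}$. It is empty if no node is born in that round. For a given $w$, let $\nu_t$ be the largest measure below every $\mu_i$ with $\max\{1,t-2w\}\le i\le t$.

**Proposition 4 (Drift Shared among Peers).** *Fix integers $1\le k,w\le T$. Let $H_t$ be a set of nodes of $G_{t-1}$, indexed by birth round and determined before round $t$. Suppose that any two of them born fewer than $k$ rounds apart are linked. Then at most $2T/k$ of them are stuck at any one point. If also*

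$$\mathbb E\big[\mathbf 1\{s\in H_t\}\,\nu_t(U_{s,t})\big]\le\frac{2\kappa}{\min\{w,t/2\}}\qquad\text{for all }s<t,\tag{1}$$

*then the number $Z_H$ of pairs $(s,t)$ with $s\in H_t$ and $X_t\in U_{s,t}$ satisfies*

$$\frac{\mathbb E Z_H}{T}\le4\kappa+\frac{2\kappa T}{w}+\frac{4wB}{k}.\tag{2}$$

### 6.2 Rewiring Analysis

#### 6.2.1 Upper Bounds

**Theorem 1 (Cost of PatchPeer).**

*(a) If $D\ge5\kappa$, batched mode with suitable $k$ and $w$ respects the degree limit and has cost $O(R)$.*

*(b) If $D\ge20\kappa\ln(1+T)$, self-tuning mode respects the degree limit and has cost $O(R)$ for every $B$.*

*(c) If $D=\infty$, local mode with $1\le k\le T$ has cost $O(\kappa+k+\Phi(k))$ for every $B$.*

Appendix A.6 gives the proof and the parameters for (a). In (b), the algorithm knows none of $T$, $B$ and $\kappa$.

#### 6.2.2 Minimax Rate

**Theorem 2 (Lower Bound).** *For each $T$ and $\kappa$, there is a finite set of unit vectors with the following properties. Its pruning degree is at most $\kappa$, and its nonzero distances are within a factor of two of one another. For every $B$ and $D\ge\kappa$, some stream of budget $B$ on this set forces every policy to pay $\Omega(R)$, even if the policy knows $\mu_1,\dots,\mu_T$.*

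See Appendix A.7. Theorems 1 and 2 answer Key Question 1.

**Corollary 1 (Minimax Rewiring Cost).** *For $4\le\kappa\le\sqrt T$, $0\le B\le T$ and $D\ge5\kappa$, we have $C^*=\Theta(R)$.*

Keeping every neighborhood equal to $\mathrm{Prune}(v,P_t)$ is a policy with $D=\kappa$. By Theorem 2, it pays $\Omega(\min\{\sqrt{TB},T/\kappa\})$. Extra degree reduces the minimax cost until $D$ reaches order $\kappa+k^*$. For unrestricted insertion orders, the rate is $\Theta(\sqrt T+T/D)$.

#### 6.2.3 Local Policies

**Theorem 3 (Price of Local Adaptation).** *Suppose that a local policy, which is not told the distributions, has cost at most $k_0$ on every stationary stream in the space of Theorem 2, where $k_0\ge1$. Then for every $B\in[2,T]$, it has cost $\Omega(\Phi(k_0))$ on some stream of budget $B$.*

See Appendix A.8. Theorem 1(c) matches this trade-off with a fixed parameter. For $B\ge2$, learning within the local class therefore improves the worst-case trade-off by at most a constant factor. Self-tuning mode escapes the bound by linking old nodes to each other. This answers Key Question 2.

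#### 6.2.4 Fixed Dimension

The space in Theorem 2 has large ambient dimension. The next result shows that this is not essential.

**Theorem 4 (Lower Bound in Fixed Dimension).** *Let $h,T\ge2$ be integers, let $D\ge3$, and put $d=h(h+3)/2$ and $T'=T^{1-1/h}/(2h)$. Every policy pays*

$$\Omega\Big(\min\{(T'B)^{1/3},\sqrt{T'}\}+\min\{\sqrt{T'B/D},\ T'/D\}\Big)$$

*on some stream of budget $B$ in $\mathbb R^d$.*

See Appendix A.9. This construction has very large spread $\Delta$, the ratio of the largest to the smallest distance. Large spread is unavoidable when $d$ is fixed and $D=\infty$. If $v$ patches $x$ and later $y$, then $\|y-x\|\ge\|y-v\|$. Packing each dyadic shell around $v$, as in [13], bounds its repairs by $2^{O(d)}\log(2\Delta)$.

## 7 Conclusion

We determined the minimax cost of keeping a proximity graph navigable under drifting insertions. Edges that the standard rule would discard reduce the drift term from a square root to a cube root. Adapting to unknown drift requires writing edges between old nodes.

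The results are worst-case and theoretical, and we report no experiments. They concern exact navigability from every entry point, which practical indexes only approximate. They do not address search length or point deletions. Optimal self-tuning for $5\kappa\le D<20\kappa\ln(1+T)$ also remains open.

## A Proofs

### A.1 Proof of Lemma 1

A discarded point is covered by a kept point, and a kept point covers itself. This proves (a).

For (b), let $x$ be kept before $y$. Then $x\prec_v y$ and $v\prec_y x$, so

$$\|x-v\|\le\|y-v\|\le\|y-x\|.$$

If either inequality is strict, then $v\prec_x y$. Otherwise $v<x<y$ lexicographically, and again $v\prec_x y$.

For (c), part (a) gives $x\notin S$. The scans of $S$ and $S\cup\{x\}$ agree until $x$ is reached. No kept point covers $x$, so it is kept. ∎

### A.2 Proof of Proposition 1

We use induction on $t$. The core of a new node covers all other nodes. An old node either covers $X_t$ already or receives it as a patch. Edges are removed only when a list is replaced by $\mathrm{Prune}(v,P_t)$, which by itself covers all other nodes. Hence $G_t$ is navigable. In particular, a repeated point never needs a repair.

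A core has at most $\kappa$ entries and a patch list at most $\kappa+L$. A peer list has at most $2k$ entries under the fixed rule and $2L$ under the on-demand rule. This gives the degree bounds.

Initial cores take at most $\kappa T$ writes, and fixed peers at most $2kT$. Each repair writes one patch and at most two peer edges. There are at most $Z/L$ resets, which together write at most $\kappa Z/L\le Z$ edges. Stage II writes at most $\kappa t$ edges when it runs in round $t$. The indices of these rounds sum to at most $T^2/w+2T$. ∎

### A.3 Proof of Proposition 2

We isolate an exchangeable subsample and apply backwards analysis to it.

*Step 1: Coupling.* Put $\theta=\nu(\mathcal X)$, and assume $\theta>0$, since otherwise the claim is trivial. Add an independent point $X_0$ whose law $\mu_0$ is any of the $\mu_i$ with $i\in I$. Let $I'=(I\setminus\{s\})\cup\{0\}$, so that $|I'|\ge|I|$.

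Mark each index in $I'$ independently with probability $\theta$. Draw $X_i$ from $\nu/\theta$ if $i$ is marked, and from $(\mu_i-\nu)/(1-\theta)$ otherwise. This preserves the joint law of the points.

*Step 2: Counting.* Call $i\in I'$ *bad* if it is marked and

$$X_i\in U\big(X_s,\{X_j:0\le j\le\tau,\ j\ne i\}\big).$$

Index $0$ is bad with probability $\mathbb E\,\nu(U(X_s,P_\tau))$. By Lemma 1(c), the bad indices give distinct members of $\mathrm{Prune}(X_s,P_\tau\cup\{X_0\})$. There are therefore at most $\kappa$ of them.

*Step 3: Symmetry.* Given the marked set $K$ and all points with indices outside $K$, the marked points are i.i.d. Thus

$$\Pr(0\text{ is bad})\le\kappa\,\mathbb E\frac{\mathbf 1\{0\in K\}}{|K|}=\frac{\kappa\Pr(K\ne\emptyset)}{|I'|}\le\frac{\kappa}{|I|},$$

where $0/0=0$. ∎

### A.4 Proof of Proposition 3

Assume $\nu(U)>0$. Draw $Y_1,\dots,Y_N$ independently from the normalized restriction of $\nu$ to $U$. Join two indices if either point covers the other for $v$.

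Equal points are joined, so an independent set gives a star and has size at most $\kappa$. By Turán's theorem, a graph on $N$ vertices with independence number at most $\kappa$ has at least $N^2/(2\kappa)-N/2$ edges.

The expected number of edges is at most $N(N-1)\Pr(Y_1\prec_{Y_2}v)$. Letting $N\to\infty$ gives $\Pr(Y_1\prec_{Y_2}v)\ge1/(2\kappa)$. Multiplying by $\nu(U)^2$ proves the claim. ∎

### A.5 Proof of Proposition 4

*Step 1: Cliques.* Split the birth rounds into $\lceil T/k\rceil\le2T/k$ intervals of at most $k$ rounds. The members of $H_t$ born in one interval form a clique. For any $x$, only the first of them in the order $\prec_x$ can be stuck at $x$. Hence

$$z_t(x):=|\{s\in H_t:x\in U_{s,t}\}|\le2T/k.$$

*Step 2: Mass outside the common part.* Let $f_i$ be the density of $\mu_i$ with respect to $\sum_j\mu_j$, and put $a=\max\{1,t-2w\}$. Then

$$f_t-\min_{a\le i\le t}f_i\le\sum_{i=a}^{t-1}(f_{i+1}-f_i)^+.$$

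Integration gives $1-\nu_t(\mathcal X)\le\sum_{i=a}^{t-1}\delta_i$. Each $\delta_i$ appears for at most $2w$ values of $t$, so $\sum_t(1-\nu_t(\mathcal X))\le2wB$.

*Step 3: Summation.* The point $X_t$ is independent of the function $z_t$. Split $\mu_t$ into $\nu_t$ and $\mu_t-\nu_t$. Applying (1) to the first part and Step 1 to the second gives

$$\mathbb E\,z_t(X_t)\le2\kappa t\Big(\frac1w+\frac2t\Big)+\frac{2T}{k}\big(1-\nu_t(\mathcal X)\big).$$

Summing over $t$ proves (2). ∎

### A.6 Proof of Theorem 1

We first choose parameters. We then verify (1) for batched mode and for nodes that have not been reset. A potential function handles the remaining nodes.

*Step 1: Parameters.* For $1\le k\le T$, put $w_k=\min\{T,\lceil\sqrt{\kappa Tk/B}\rceil\}$, with $w_k=T$ if $B=0$. The square root is at least one, so

$$\frac{\kappa T}{w_k}+\frac{w_kB}{k}\le\kappa+3\sqrt{\frac{\kappa TB}{k}}.\tag{3}$$

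Choose $w=T$ if $\Phi(k)=T/k$, and $w=w_k$ otherwise. In the first case use $Z_H\le2T^2/k$. In the second use (2) and (3). Whenever the hypotheses of Proposition 4 hold, we obtain

$$\frac{\mathbb EZ_H}{T}+\frac{\kappa T}{w}=O(\kappa+\Phi(k)).\tag{4}$$

For (a) and (b), take $k=\min\{\lceil\kappa+k^*\rceil,\lfloor D/5\rfloor\}$. Then $1\le k\le T$ and $\Phi(k)\le\max\{k^*,10\Phi(D)\}$. Consequently $k+\Phi(k)=O(R)$. In (b), these values of $k$ and $w$ are used only in the analysis.

*Step 2: Batched mode.* The degree is at most $3\kappa+2k\le D$. Let $H_t$ contain all nodes of $G_{t-1}$. For $t\ge2$, let $\tau<t$ be the last round in which Stage II ran. The schedule gives $\tau\ge t-w$ and $\tau\ge t/2$.

The node born in round $s$ has core $\mathrm{Prune}(X_s,P_{\max\{s,\tau\}})$. Apply Proposition 2 to this core with $\nu=\nu_t$ and

$$I=\{\max\{1,\tau-w+1\},\dots,\tau\}.$$

Since $|I|\ge\min\{w,t/2\}$, condition (1) holds. Proposition 1 and (4) now prove (a).

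*Step 3: Nodes that have not been reset.* Suppose that Stage II is off. We show that (1) holds whenever the members of $H_t$ have not been reset before round $t$.

If $t-s<\min\{w,t/2\}$, then $s>t-w$ and $s>t/2$. The argument of Step 2 applies to the initial core, with $\tau=s$.

Otherwise, put $a=\max\{s,t-w\}$, so that $t-a\ge\min\{w,t/2\}$. For $a<i\le t$, let $Y_i=\nu_t(U_{s,i})$ if the node has not been reset before round $i$, and let $Y_i=0$ otherwise.

Without a reset, the stuck region only shrinks. If $X_i$ falls in it, the region loses all points covered by $X_i$. Since $\mu_i\ge\nu_t$, Proposition 3 gives

$$\mathbb E[Y_{i+1}\mid X_1,\dots,X_{i-1}]\le Y_i-\frac{Y_i^2}{2\kappa}\qquad(a<i<t).$$

By Jensen's inequality, $y_i=\mathbb EY_i$ satisfies $y_{i+1}\le y_i-y_i^2/(2\kappa)$. Unless the sequence reaches zero, this implies $1/y_{i+1}\ge1/y_i+1/(2\kappa)$. As $y_{a+1}\le1$, we get $y_t\le2\kappa/(t-a)$, which proves (1).

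In local mode there are no resets, so $H_t$ can contain all nodes. Proposition 1 and (4) prove (c).

*Step 4: Self-tuning mode up to the first reset.* The hypothesis of (b) gives

$$2\kappa+3L\le D,\qquad L\ge D/5\ge4\kappa\ln(1+T),\qquad k\le L.$$

Write $Z=Z_1+Z_2$, where $Z_1$ counts repairs that start with $c_v<L$. At most $kT$ repairs start with $c_v<k$.

Let $H_t$ contain the nodes with $k\le c_v<L$ before round $t$. If two of them were born $j<k$ rounds apart, the younger linked to the older in its $j$th repair. Step 3 and (4) therefore give

$$\mathbb EZ_1=O(TR).\tag{5}$$

If $L\ge T$, then $Z_2=0$ and (b) follows. Assume from now on that $L<T$.

*Step 5: Self-tuning mode after the first reset.* Call a node *mature* once $c_v\ge L$. Mature nodes born fewer than $L$ rounds apart are linked. At most $2T/L$ of them are thus stuck at any point, and $Z_2\le2T^2/L$.

In this step, put $w=w_L$ and $f(u)=\ln(1+wu/\kappa)$. On $[0,1]$, this function is increasing, concave and $(w/\kappa)$-Lipschitz, with values in $[0,\ln(1+T)]$. Set $\mu_{T+1}=\mu_T$ and define

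$$\Psi_t=\sum_{s\text{ mature before round }t}f\big(\mu_t(U_{s,t})\big).$$

We split the change from $\Psi_t$ to $\Psi_{t+1}$ into three successive parts.

- *Patches.* A mature node with $u=\mu_t(U_{s,t})$ is repaired with conditional probability $u$. By concavity and Proposition 3, its term falls in conditional expectation by at least
$$\frac{f'(u)u^2}{2\kappa}=\frac1{2\kappa}\Big(u-\frac{\kappa u}{\kappa+wu}\Big)\ge\frac{u-\kappa/w}{2\kappa}.$$
- *Links and resets.* Links cannot increase the potential. Each reset increases it by at most $\ln(1+T)$. This includes the first reset of a node, when that node enters the sum.
- *Drift.* Replace $\mu_t$ by $\mu_{t+1}$. The positive part of $\mu_{t+1}-\mu_t$ has mass $\delta_t$, and each point lies in at most $2T/L$ of the regions. The increase is at most $(w/\kappa)(2T/L)\delta_t$.

There are at most $Z/L$ resets and at most $T^2$ pairs $(s,t)$. Since $\Psi_1=0$ and $\Psi_{T+1}\ge0$, summing and multiplying by $2\kappa$ yields

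$$\mathbb EZ_2\le\frac{\kappa T^2}{w}+\frac{4wTB}{L}+\frac{2\kappa\ln(1+T)}{L}\,\mathbb EZ.$$

The last coefficient is at most $1/2$. Using (3), or $Z_2\le2T^2/L$ when $\Phi(L)=T/L$, we get

$$\mathbb EZ_2\le O\big(T(\kappa+\Phi(L))\big)+\tfrac12\mathbb EZ.$$

Since $\Phi(L)\le5\Phi(D)$, adding (5) and rearranging gives $\mathbb EZ=O(TR)$. Proposition 1 completes the proof. ∎

### A.7 Proof of Theorem 2

We let targets approach a fixed base set in phases, so that edges to earlier targets stop helping. The argument is stated in a form that also serves Theorems 3 and 4.

Put $n=\lfloor T/2\rfloor\ge T/3$. Fix integers $k\ge3$ and $r,g\ge1$. A *trap* consists of a base $V$ of $n$ points and finite *cells* $Q_{ij}$, for $1\le i\le r$ and $0\le j\le n$. These sets are pairwise disjoint, and $j$ is called the *level*. Each point $x$ of a cell has a set $S(x)\subseteq V$, and each cell carries a distribution $\lambda_{ij}$. We require two properties.

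- **(T1)** If $x\in Q_{ij}$, $v\in S(x)$, and a point $y$ of the trap satisfies $y\prec_x v$, then $y\in S(x)\cup Q_{ij}$ or $y$ has level greater than $j$.
- **(T2)** With $p=1/(2kg)$, for $x\sim\lambda_{ij}$ and distinct $v,v'\in V$,
$$\Pr(v\in S(x))=p,\qquad\Pr(v,v'\in S(x))\le p/(2k).$$

*Step 1: The stream.* Given $0<m\le T/(gk)$, put

$$J=\lceil m/r\rceil,\qquad\ell=\lfloor n/J\rfloor,\qquad\varepsilon=\frac{mgk}{2T}\le\frac12.$$

Since $J\le\lceil T/3\rceil\le n$, we have $J\ell\ge n/2\ge T/6$.

The first $n$ rounds produce only base points and points of level at most one. They are followed by $J$ phases of $\ell$ rounds. Phase $j\in\{1,\dots,J\}$ uses the distribution

$$(1-\varepsilon)\pi+\frac\varepsilon r\sum_{i=1}^r\lambda_{ij},$$

where $\pi$ is a fixed distribution on the base and level zero. Any remaining rounds use the last distribution. The variation from phase 1 onward is

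$$(J-1)\varepsilon\le\frac{gkm^2}{2rT}.\tag{6}$$

*Step 2: Forced writes.* Fix $v\in V\cap P_n$. Let $A_t$ be its set of base out-neighbors in $G_{t-1}$ if there are at most $k$, and let $A_t=\emptyset$ otherwise. Say that $Q_{ij}$ *hits* $v$ if, in some round $t$ of phase $j$,

$$X_t\in Q_{ij},\qquad v\in S(X_t),\qquad A_t\cap S(X_t)=\emptyset.$$

By (T2) and a union bound, each round of that phase produces such a hit with conditional probability at least $\varepsilon p/(2r)$.

Let $Y_v\le rJ\le m+r$ count the cells that hit $v$. Let $\mathcal F_n$ be the history through round $n$. Using $1-e^{-z}\ge\frac12\min\{1,z\}$ and $\varepsilon p=m/(4T)$, we obtain

$$\mathbb E[Y_v\mid\mathcal F_n]\ge\tfrac12\min\{rJ,\ J\ell\varepsilon p/2\}\ge m/96.\tag{7}$$

Let $W_v$ count the writes of edges leaving $v$. Suppose that $v$ has at most $k$ base out-neighbors from round $n$ onward. At a hit in round $t$, navigability gives an edge $v\to y$ in $G_t$ with $y\prec_{X_t}v$. No point of level above $j$ has arrived.

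By (T1), either $y\in Q_{ij}$ or $y\in S(X_t)$. In the second case $y\notin A_t$, so the edge was written in round $t$. Distinct cells are disjoint and have distinct hit rounds, so they account for distinct writes. For such a node,

$$W_v\ge Y_v.\tag{8}$$

*Step 3: Two cost bounds.* Take $\pi$ uniform on $V$, and use the distribution of phase 1 in the first $n$ rounds. The total variation is then given by (6). Each base point belongs to $P_n$ with probability at least $1-e^{-1/2}\ge1/3$. By (7),

$$\mathbb E\sum_{v\in V\cap P_n}Y_v\ge Tm/864.$$

This has two consequences.

- **(L1)** If $k=D$, then (8) always applies. The cost is at least $m/864$.
- **(L2)** If $m,r\le k$, then $Y_v\le2k$. Either (8) applies or $W_v>k$, so $W_v\ge Y_v/2$. The cost is at least $m/1728$ for every $D$.

*Step 4: A trap of pruning degree at most $\kappa$.* Take $g=1$ and $r=\kappa-2\ge\max\{2,\kappa/2\}$. Form a tree by gluing $r$ half-lines at a common center. Assign all base points to the center.

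Let $Q_{ij}$ contain one point $x$ for each possible subset $S(x)\subseteq V$. Assign this cell to the site on half-line $i$ at distance $3^{n-j}$ from the center. Under $\lambda_{ij}$, each base point belongs to $S(x)$ independently with probability $1/(2k)$. This gives (T2).

Number all the points from $1$ to $N$, and define a symmetric matrix $\sigma$ as follows.

- For points at the same site, $\sigma$ is the absolute difference of their numbers divided by $N$.
- For points at different sites, $\sigma$ is their tree distance. We add $1/2$ if the pair consists of a base point $v$ and a point $x$ with $v\notin S(x)$.

For small $\eta>0$, the matrix $I_N-\eta\sigma$ is positive definite with unit diagonal. It is thus the Gram matrix of unit vectors satisfying $\|x-y\|^2=2+2\eta\sigma(x,y)$ for $x\ne y$. Their distances are ordered as in $\sigma$, and are within a factor of two if $\eta$ is small enough. These vectors do not depend on $k$, $B$ or $D$.

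For $x\in Q_{ij}$ and $v\in S(x)$, we have $\sigma(x,v)=3^{n-j}$. The value $\sigma(x,y)$ is strictly larger if $y$ is a base point outside $S(x)$, lies on another half-line, or lies at a lower level on the same half-line. This proves (T1).

Distinct points $x,y$ of a star at $v$ satisfy $\sigma(x,y)\ge\max\{\sigma(x,v),\sigma(y,v)\}$. At the site of $v$, the star can thus contain at most one point numbered above $v$ and one numbered below.

Since $r\ge2$, the tree is covered by $r$ infinite paths starting at that site. Consider points $x,y$ on one such path at integer tree distances $1\le a\le b$ from $v$. They satisfy

$$\sigma(x,y)<b-a+1\le b\le\sigma(y,v),$$

so they cannot both belong to the star. Every star therefore has at most $r+2=\kappa$ points.

*Step 5: Parameters.* Because $r\ge\kappa/2$, every $0<m\le\Phi(k)$ is admissible and makes (6) at most $B$.

- If $\Phi(D)>0$, apply (L1) with $k=D$ and $m=\Phi(D)$.
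- If $k^*\ge\kappa$, apply (L2) with $k=m=\lfloor k^*\rfloor\le\Phi(k)$.
- In all cases, apply (L2) with $k=\kappa$ and $m=r\le T/\kappa$. Here $J=1$, so the stream is stationary.

The largest of these bounds is $\Omega(\Phi(D)+k^*+\kappa)=\Omega(R)$. ∎

### A.8 Proof of Theorem 3

Use the trap of Appendix A.7 with $k=\lceil12k_0\rceil$. Draw the first $n$ points uniformly from $V$. During these rounds the policy behaves as it would on a stationary stream, so

$$\mathbb E|E_n|\le k_0T\le3k_0n.$$

In expectation, at most $n/4$ nodes of $G_n$ have out-degree above $k$. Also $\mathbb E|P_n|\ge(1-1/e)n\ge n/2$. Hence at least $n/4$ nodes in expectation have out-degree at most $k$.

Now run the phases with $\pi=\lambda_{1,0}$ and $m=\Phi(k)/2$. By (6), the total variation is at most $1+B/4\le B$.

No base point is born after round $n$, so a local policy writes no further edge between base points. Both (7) and (8) apply to each node of out-degree at most $k$ in $G_n$. Therefore $\mathbb EW\ge(n/4)(m/96)$. Since $n\ge T/3$ and $\Phi(k)\ge\Phi(k_0)/13$, the cost is $\Omega(\Phi(k_0))$. ∎

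### A.9 Proof of Theorem 4

We build a trap with $r=1$ from integer hyperplanes. The quadratic lift below is a standard way to convert incidences into extreme-point queries; see, for example, [9].

*Step 1: Near sets.* Let $q=\lceil T^{1/h}\rceil$ and $g=hq$, so that $T/g\ge T'$. Define

$$\psi(z)=\big((z_i)_{i\le h},\ (z_iz_j)_{i\le j\le h}\big)\in\mathbb R^d.$$

Let $V$ be the image of any $n$ distinct points of $\{0,\dots,q-1\}^h$. Choose $a\in\{1,\dots,2k\}^h$ and $b\in\{0,\dots,2kg-1\}$ independently and uniformly. Put

$$S_{a,b}=\{\psi(z)\in V:\langle a,z\rangle=b\}.$$

The value $\langle a,z\rangle$ always lies in the range of $b$. Each base point therefore belongs to $S_{a,b}$ with probability $p=1/(2kg)$, even given $a$. For $z\ne z'$, fix all coordinates of $a$ except one in which $z$ and $z'$ differ. This shows that $\Pr(\langle a,z-z'\rangle=0)\le1/(2k)$, which gives the bounds in (T2).

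*Step 2: Targets.* There is a nonzero vector $c=c(a,b)\in\mathbb R^d$ such that

$$(\langle a,z\rangle-b)^2=b^2-\langle c,\psi(z)\rangle\qquad\text{for all }z\in\mathbb R^h.$$

Let $M=\max_{v\in V}\|v\|$. Choose $\rho>\max\{M,\ M^2\max_{a,b}\|c(a,b)\|\}$ and put $\rho_j=4^{n-j}\rho$. Let $\lambda_{1j}$ be the law of $x=\rho_jc/\|c\|$, let $Q_{1j}$ be its support, and set $S(x)=S_{a,b}$.

The set $S(x)$ is well defined. Indeed, the coefficients of $z_i^2$ and $z_i$ show that the direction of $c$ determines $(a,b)$ up to a positive factor.

For such a target $x$,

$$\|x-\psi(z)\|^2=\rho_j^2-\frac{2\rho_jb^2}{\|c\|}+\frac{2\rho_j}{\|c\|}(\langle a,z\rangle-b)^2+\|\psi(z)\|^2.$$

Since $2\rho_j/\|c\|>M^2$, every point of $S(x)$ is strictly closer to $x$ than every other base point. A target at a lower level is at distance at least $3\rho_j>\rho_j+M$ from $x$, so it is farther than every base point. This proves (T1).

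*Step 3: Parameters.* If $B>0$ and $D<\infty$, apply (L1) with $k=D$ and $m=\min\{\sqrt{T'B/D},T'/D\}$. Next, apply (L2) with

$$k=m=\big\lfloor\min\{(T'B)^{1/3},\sqrt{T'}\}\big\rfloor$$

if this integer is at least three. In both cases, $m\le T/(gk)$ and (6) is at most $B$.

If the integer is below three, use a stationary stream without atoms instead. It costs at least one, since every node needs an out-edge. The larger of the resulting bounds proves the theorem. ∎
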